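# A short analysis of streaming k-median coresets in general metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces a large clustering instance by a small weighted one. Badin showed that two passes over a stream, the first with PLS+ and the second with `StreamingCWB`, produce an ε-bounded coreset for k-median whose size adapts to the unknown doubling dimension of the metric space.

We give a short, self-contained proof of this theorem, for the same algorithms and with the same constants. The hard part of the original proof is a high-probability analysis of online facility location. We replace it with a one-step inequality for a single potential function, followed by Markov's inequality.

# 1 Introduction

In k-median clustering, one chooses k centers so that the total distance from the data points to their nearest centers is as small as possible. When the data arrives as a stream that does not fit in memory, a common approach is to move the points onto a few weighted representatives and to cluster those instead. If the total movement is a small fraction of the optimum cost, then every set of k centers has nearly the same cost before and after.

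The main result of Badin's thesis [1, Theorem 9] builds such representatives in two passes. This paper simplifies its proof.

## 1.1 Previous work

The first pass of [1] is the algorithm PLS+ of Braverman, Meyerson, Ostrovsky et al. [2], which refines that of Charikar, O'Callaghan and Panigrahy [3]. It runs Meyerson's Online Facility Location algorithm (OFL) [11] with geometrically increasing facility costs. The second pass is a streaming form of `CoverWithBalls`, due to Mazzetto, Pietracaprina and Pucci [10] and inspired by the exponential grids of Har-Peled and Mazumdar [7].

Most of the difficulty lies in showing that OFL behaves well with high probability. The proof in [1], which follows [2], cuts every optimum cluster into rings, and cuts the history of every ring at its first opening. It then makes three separate estimates:

- the service cost after that opening, by charging each ring to the next;
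- the service cost before it, by an induction on a two-parameter tail probability;
- the number of facilities, by a Chernoff bound.

The bounds in expectation of Meyerson [11], Fotakis [5] and Lang [9] for non-random orders also use rings.

Two recent analyses are closer to ours, since they follow the distance from a comparison center to the open facilities. Cohen, Gribelyuk, Manurangsi and Stemmer [4] separate cheap steps from dear ones, and charge each dear opening to a halving of this distance. Grandoni, Leonardi and Russo [6], building on Huang and Jiang [8], cap the distance at the facility cost $f$ and follow it down to $f/n$. They bound the expected cost through a class of certified openings, counted in three cases. The same cap and floor appear in our proof, and the first inequality in the proof of Lemma 1 is a weighted form of one in [6, Lemma 3.2].

## 1.2 Summary of contributions

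Our contribution is Lemma 1 and its proof. We multiply the exponential of the total cost of OFL by the capped distances from the optimum centers to the open facilities. Suppose that a point near an optimum center is likely to be opened. Then that center is far from all facilities, so the opening shrinks its factor by a matching amount. The two effects cancel in a single inequality, valid at every step.

This controls the service cost and the number of facilities together, and gives an exponential tail directly. The analysis of OFL then needs no rings, no classification of steps or openings, and no separate concentration argument. Exponential moments are a standard tool, but we do not know of an earlier use of this potential.

The remaining steps are known arguments in condensed form: the geometric sum over phases comes from [2, 3], and the covering argument from [10]. We prove them in full, so no outside result is needed.

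The main theorem is Theorem 4, which we obtain with the explicit failure probability $n^{-12k}$. The one-pass result of the thesis [1, Theorem 11] follows from the same ingredients.

## 1.3 Structure of this paper

Section 2 fixes the notation. Sections 3.1–3.3 treat the three building blocks, and Sections 3.4 and 3.5 derive the two-pass and one-pass theorems. Section 4 contains closing remarks.

# 2 Preliminary notions

The input is a set $X$ of $n\ge2$ points of a metric space $(\mathcal M,\delta)$, presented in an arbitrary fixed order. As in [1], $n$ is known. Logarithms are in base 2. We write $\delta(x,A)=\min_{y\in A}\delta(x,y)$, with $\delta(x,\emptyset)=\infty$.

For a sequence $S$ of points with weights $w$, the **cost** of a set of centers $K$ is

$$\nu_S(K)=\sum_{x\in S}w(x)\,\delta(x,K).$$

Input points have weight 1. For real $k\ge1$, we let $\nu^\star_k$ be the minimum of $\nu_X(K)$ over $K\subseteq\mathcal M$ with $|K|\le k$. We write $\nu^\star$ when $k$ is understood.

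**Definition (Doubling dimension).** *The doubling dimension $D$ of $\mathcal M$ is the least integer such that every ball is covered by at most $2^D$ balls of half its radius.*

**Definition (ε-bounded coreset).** *A weighted set $C$ is an ε-bounded coreset of $(X,k)$ if some map $\tau:X\to C$ satisfies $\sum_{x\in X}\delta(x,\tau(x))\le\varepsilon\nu^\star$ and $w(y)=|\tau^{-1}(y)|$ for all $y\in C$.*

We keep the constants of [1]. With $c_{OFL}=3+2e/(e-1)$, they are

$$\beta=2c_{OFL}+2\approx14.33,\qquad \gamma=4c_{OFL}^2+2c_{OFL}\approx164.31,\qquad \alpha=\frac{\beta\gamma}{\beta-1}\approx176.63.$$

We only use the following facts about them:

$$1<\beta<14.5,\qquad \gamma>164,\qquad \frac{\gamma+1}{\beta-1}<12.5,\qquad \alpha>176.\tag{1}$$

# 3 Streaming algorithms for k-median clustering

## 3.1 Online Facility Location

### 3.1.1 Description

OFL takes a facility cost $f>0$. It maintains a set of facilities $F$, initially empty, and a service cost $s$, initially 0. When a point $x$ of weight $w$ arrives, it computes

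$$p=\min\{1,\;w\,\delta(x,F)/f\}.$$

With probability $p$ it **opens** $x$, adding it to $F$ with weight $w$. Otherwise it **connects** $x$: it adds $w$ to the weight of a nearest facility, and adds $w\,\delta(x,F)$ to $s$. A connection occurs only when $p<1$, so it costs exactly $pf<f$.

### 3.1.2 Analysis

**Lemma 1.** *Run OFL on a fixed sequence $S$ with positive integer weights of total $n$. For every finite nonempty $K\subseteq\mathcal M$, the final values of $F$ and $s$ satisfy*

$$\mathbb E\left[e^{|F|+s/f}\right]\le n^{|K|}\exp\left(e\left(\frac{2\nu_S(K)}{f}+1\right)\right).$$

*Proof.* Rescale distances so that $f=1$. At any time during the run, define

$$\rho_z=\min\left\{1,\;\delta(z,F)+\tfrac1n\right\}\quad(z\in K),\qquad\qquad \Phi=e^{|F|+s}\prod_{z\in K}\rho_z .$$

Initially $\Phi=1$, and no $\rho_z$ ever increases.

Condition on the past. Let the next point $x$ have weight $w$, and let $z$ be a point of $K$ nearest to $x$, at distance $r$. Then

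$$p\le w(r+\rho_z).$$

This follows from $p\le1\le w$ if $\rho_z=1$, and from the triangle inequality otherwise.

Opening $x$ would multiply $\rho_z$ by a factor $\theta\le1$ such that $\theta\rho_z\le r+1/n$. Hence

$$p\theta\le w(\theta r+\theta\rho_z)\le w\left(2r+\tfrac1n\right).$$

A connection multiplies $\Phi$ by $e^p$, and an opening multiplies it by at most $e\theta$. Since $(1-p)e^p\le1$, the expected multiplier is at most

$$(1-p)e^p+e\,p\theta\;\le\;1+e\,p\theta\;\le\;\exp\left(e\,w\left(2r+\tfrac1n\right)\right).$$

The last expression does not depend on the past. Multiplying over $S$ gives $\mathbb E[\Phi]\le\exp\big(e(2\nu_S(K)+1)\big)$ at the end of the run. Finally, $e^{|F|+s}\le n^{|K|}\Phi$, because every $\rho_z$ is at least $1/n$. □

## 3.2 Streaming coreset construction

### 3.2.1 Description

Let $m=k(1+\log n)$. PLS+ works in phases $i=1,2,\dots$, with guesses $L_i=\beta^{i-1}$. Phase $i$ proceeds as follows.

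1. Start a fresh run of OFL on the current stream, with $f=L_i/m$.
2. After each point, test whether $s>\gamma L_i$ or $|F|>(\gamma-1)m$. If so, the phase **overflows**: put the weighted facilities at the front of the remaining stream, and begin phase $i+1$.
3. If the stream ends without overflow, return $F$.

Any returned set has $F\subseteq X$ and $|F|\le(\gamma-1)m$.

Let $T$ be the service cost accumulated over all phases so far. Think of each $x\in X$ as a unit of mass, with current position $\pi(x)$, initially $x$. A connection moves $w$ units to a facility and pays the total distance they travel. By the triangle inequality, at all times

$$\sum_{x\in X}\delta(x,\pi(x))\le T.\tag{2}$$

### 3.2.2 Analysis

**Theorem 2.** *Suppose $\nu^\star\ge1$. With probability at least $1-n^{-12k}$, PLS+ returns with $T\le\alpha\nu^\star$. In that case $\nu_X(F)\le T$, and $F$ is an α-bounded coreset.*

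*Proof.* Let $K$ be an optimum set of centers, and let $L=L_i$ be the guess with $L\le\nu^\star<\beta L$.

Phase $\ell$ pays at most $(\gamma+1)L_\ell$, since its last step costs less than $L_\ell/m\le L_\ell$. By (1), the phases before $i$ together pay at most $(\gamma+1)L/(\beta-1)<12.5L$. If PLS+ returns in one of them, then $T\le\alpha\nu^\star$.

Otherwise, condition on those phases. This fixes the stream $S$ at the start of phase $i$. Its total weight is $n$, and by (2),

$$\nu_S(K)=\sum_{x\in X}\delta(\pi(x),K)\le\nu^\star+12.5L<27L=27mf.$$

Imagine that the run of OFL in phase $i$ continues to the end of $S$, whatever the outcome of the tests. We have $n^k\le e^m$, $m\ge1$ and $55e<150$. So Lemma 1 and Markov's inequality give

$$\Pr\big[\,|F|+s/f>163m\,\big]\le\exp\big(m+e(54m+1)-163m\big)\le e^{-12m}\le n^{-12k}.$$

Outside this event, $|F|\le163m$ and $s\le163L$ throughout the run, since neither quantity decreases. Thus phase $i$ does not overflow, and PLS+ returns with $T\le(12.5+163)L\le\alpha\nu^\star$.

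On return, $\pi$ maps $X$ to $F$ and determines its weights, so (2) gives the last sentence of the theorem. □

## 3.3 Streaming coreset refinement

### 3.3.1 Description

`StreamingCWB` takes the set $F$, an accuracy $0<\varepsilon<1$ and a threshold $R\ge0$. It starts from $F'=F$, with all weights 0, and reads $X$ again. If the next point $x$ satisfies

$$\delta(x,F')>\frac{\varepsilon}{2\alpha}\max\{R,\delta(x,F)\},\tag{3}$$

then $x$ is inserted into $F'$ with weight 0. In either case, $\tau(x)$ is then set to a nearest point of $F'$, whose weight is increased by 1.

### 3.3.2 Analysis

We will bound $|F'|$ with the following partition, in which each cell will hold at most one point of $F'$.

**Lemma 3.** *Let $A\subseteq\mathcal M$ be finite and nonempty, let $R\ge0$, and let $a,J\ge0$ be integers. Suppose $\delta(x,A)\le2^JR$ for all $x\in X$. Then $X$ can be partitioned into at most $|A|(J+1)2^{aD}$ cells such that:*

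- *no cell contains two points of $A$;*
- *each cell lies in a ball whose radius is at most $2^{-a}\max\{R,2\delta(x,A)\}$ for every $x$ in the cell.*

*Proof.* For each $y\in A$ and $0\le j\le J$, apply the doubling property $a$ times to cover the ball of radius $2^jR$ around $y$ by at most $2^{aD}$ balls of radius $2^{j-a}R$.

Label each $x\in X$ with a nearest $y\in A$, the least $j\ge0$ such that $\delta(x,y)\le2^jR$, and a ball of the corresponding cover that contains $x$. The cells are the classes of points with equal labels. A point of $A$ has itself as the first entry of its label, which gives the first property. Minimality of $j$ gives $2^jR\le\max\{R,2\delta(x,A)\}$, and hence the second. □

## 3.4 Two-pass dimensionality-oblivious coreset construction

We can now prove the main theorem, [1, Theorem 9].

**Theorem 4.** *Suppose $\nu^\star\ge1$ and $0<\varepsilon<1$. Run PLS+ on $X$, and then `StreamingCWB` with threshold $R$. With probability at least $1-n^{-12k}$, the first pass returns a set $F$ of at most $(\gamma-1)k(1+\log n)$ points with the following property.*

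*For every $0\le R\le\alpha\nu^\star/n$, and every $c\ge1$ such that $\delta(x,F)\le cR$ for all $x\in X$,*

$$|F'|\le|F|\left(\frac{16\alpha}{\varepsilon}\right)^{D}(\log c+2),\qquad\qquad\sum_{x\in X}\delta(x,\tau(x))\le\varepsilon\nu^\star .$$

*Thus $F'$ is an ε-bounded coreset of $(X,k)$. The choice $R=T/n$, $c=n$ is admissible, and requires no knowledge of $\nu^\star$ or $D$.*

*Proof.* Assume the event of Theorem 2, so that $\nu_X(F)\le T\le\alpha\nu^\star$. These inequalities show that $R=T/n$, $c=n$ is admissible.

For every $x$, the distance $\delta(x,\tau(x))$ is at most the right side of (3). Hence

$$\sum_{x\in X}\delta(x,\tau(x))\le\frac{\varepsilon}{2\alpha}\big(nR+\nu_X(F)\big)\le\varepsilon\nu^\star .$$

For the size bound, apply Lemma 3 with $A=F$, $J=\lceil\log c\rceil$ and the integer $a$ such that $8\alpha/\varepsilon\le2^a<16\alpha/\varepsilon$. The cell of $x$ has diameter at most $4\cdot2^{-a}\max\{R,\delta(x,F)\}$, which is at most the right side of (3). So $x$ is never inserted if its cell already contains a point of $F'$.

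The initial points of $F'$ lie in distinct cells. Therefore $|F'|$ is at most the number of cells, which is at most $|F|(\log c+2)(16\alpha/\varepsilon)^D$. □

**On the hypotheses.** We have written out three conditions that are implicit in [1].

- The condition $\nu^\star\ge1$ fixes the unit of length so that the first guess $L_1=1$ is a lower bound. Without it, the critical phase of [1, Lemma 4] does not exist.
- Some upper bound on $R$ is necessary, since for large $R$ the second pass inserts nothing. Setting $R$ to an average cost follows [10].
- The count of scales in [1, Theorem 8] presupposes $c\ge1$. For $c\le1/4$ the size bound would not even be positive.

The size $O(k\log n)$ quoted in [1] is the bound of Theorem 4 with $\varepsilon$, $D$ and $c$ held fixed.

## 3.5 One-pass semi-oblivious coreset construction

The one-pass construction runs PLS+ with as many centers as a memory parameter $M$ allows. The next statement is [1, Theorem 11], with the value 12 for the constant left unspecified there.

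**Theorem 5.** *Let $M>(\gamma-1)k(1+\log n)$, and put*

$$k'=\frac{M}{(\gamma-1)(1+\log n)},\qquad\qquad\eta=12\left(\frac{k\log n}{k'}\right)^{1/D}.$$

*Suppose $\nu^\star_{k'}\ge1$. With probability at least $1-n^{-12k'}$, PLS+ with parameter $k'$ returns an $\alpha\eta$-bounded coreset of $(X,k)$ with at most $M$ points.*

*Proof.* By Theorem 2, it suffices to show that $\nu^\star_{k'}\le\eta\,\nu^\star_k$. If $k'<k\log n$, this holds because $\eta>1$ and $k'>k$.

Otherwise, let $a\ge0$ be the largest integer with $2^{aD}k\log n\le k'$, so that $2^{-a}\le\eta/6$. Apply Lemma 3 to an optimum set $A$ of at most $k$ centers, with $R=4\nu^\star_k/n$ and $J=\lfloor\log n\rfloor-1$. Its hypothesis holds because $2^JR\ge\nu^\star_k$.

There are at most $k'$ cells. The centers of their balls serve $X$ at cost at most

$$2^{-a}(nR+2\nu^\star_k)=6\cdot2^{-a}\nu^\star_k\le\eta\,\nu^\star_k .\qquad\square$$

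# 4 Conclusions

The two-pass theorem rests on three short steps: a potential inequality for OFL, a geometric sum over the phases, and a count of cells. Randomness is analyzed only through Lemma 1 and one use of Markov's inequality. Distances are divided into scales only in Lemma 3, where the doubling dimension enters.

The proof uses the constants of PLS+ only through the inequalities (1). We kept their original values in order to recover the original statement, and did not try to optimize them.
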